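# Second-Order Minimax Estimation of the Variance of Brownian Motion Observed in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y_i=\sigma W_{i/n}+\tau\varepsilon_i$, $i=1,\dots,n$, where $W$ is a Brownian motion, the $\varepsilon_i$ are independent standard normal errors, and $\sigma,\tau$ are unknown constants. The minimax quadratic risk for $\sigma^2$ is known to first order, with leading term $8\tau\sigma^3n^{-1/2}$. We determine the second-order term. For fixed $\sigma,\tau>0$, an explicit estimator has risk $8\tau\sigma^3n^{-1/2}+2\sigma^4n^{-1}+O(n^{-3/2})$. The maximum likelihood estimator over a compact rectangle is worse by $16\sigma^2\tau^2n^{-1}+O(n^{-3/2})$ at interior points. On such rectangles the second-order minimax constant is a Sturm–Liouville eigenvalue. We also give matching finite-sample bounds for every range of signal-to-noise ratios above a constant multiple of $1/n$. For all large $n$, they yield a single estimator with risk at most $8\tau\sigma^3n^{-1/2}+6\sigma^4n^{-1}+C\tau^4n^{-2}$ for all $\sigma,\tau\ge0$, where $C$ is an absolute constant.

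**Key words and phrases:** Brownian motion, microstructure noise, second-order minimax, spectral estimators, statistical curvature, van Trees inequality, variance estimation.

## 1. Introduction

Consider the observations

$$Y_i=\sigma W_{i/n}+\tau\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $W$ is a standard Brownian motion and the $\varepsilon_i$ are i.i.d. $\mathcal N(0,1)$, independent of $W$. The constants $\sigma,\tau\ge0$ are unknown. An estimator $\delta$ of $\sigma^2$ is judged by $\operatorname{MSE}(\delta)=\mathrm E(\delta-\sigma^2)^2$. This is the benchmark problem for volatility estimation under microstructure noise.

Its first-order theory is well understood. Gloter and Jacod (2001) proved local asymptotic normality, with optimal variance $8\tau\sigma^3n^{-1/2}$. Maximum likelihood attains this variance (Stein (1987), Aït-Sahalia, Mykland and Zhang (2005)). Cai, Munk and Schmidt-Hieber (2010) constructed an explicit spectral estimator and proved, for $0<\epsilon<K<\infty$, that

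$$\inf_\delta\sup_{\epsilon<\sigma,\tau\le K}\frac{n^{1/2}\operatorname{MSE}(\delta)}{8\tau\sigma^3}\to1,\qquad \inf_\delta\sup_{\sigma,\tau>\epsilon}\frac{n^{1/2}\operatorname{MSE}(\delta)-8\tau\sigma^3}{(\sigma\tau)^8}\to0.\tag{1.2}$$

Later work widened the model. Sabel and Schmidt-Hieber (2014) treat Gaussian time series with known noise covariance. Reiß (2011) and Jacod and Mykland (2015) treat time-varying volatility. Da and Xiu (2021) give inference that is uniform in the size of a dependent noise. These optimality results concern the leading term, so they do not distinguish between efficient estimators.

The first aim of this paper is to find the next term. We construct an estimator $\delta_0$ with

$$\operatorname{MSE}(\delta_0)=\frac{8\tau\sigma^3}{n^{1/2}}+\frac{2\sigma^4}{n}+O(n^{-3/2})\tag{1.3}$$

locally uniformly in $\sigma,\tau>0$. Theorem 4 shows that the function $2\sigma^4$ cannot be replaced by a smaller continuous function on the whole quadrant. It also shows that maximum likelihood, at interior points of a compact parameter rectangle, has $2\sigma^4+16\sigma^2\tau^2$ in its place. Finally, it refines the first limit in (1.2) to $1+\Lambda n^{-1/2}+o(n^{-1/2})$ and identifies $\Lambda$.

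The second aim is to remove the restrictions on $\sigma$ and $\tau$. Put

$$\nu=(\sigma^2+4n\tau^2)^{1/2},\qquad V_n=\frac{2\sigma^4}{n}+\frac{8\sigma^3\nu}{2n+1},\qquad \beta=\frac{\sigma(\sigma+\nu)}{n}.\tag{1.4}$$

Here $V_n$ is the Cramér–Rao bound up to terms of third order, and $\beta^2$ is the scale of the second-order term. Theorem 3 provides, for every $n$ above an absolute constant, an estimator $\delta^*$ such that

$$\operatorname{MSE}(\delta^*)\le V_n-\frac{16\pi^2}{\log^2n}\,\beta^2+\frac{C\tau^4}{n^2}\qquad\text{for all }\sigma,\tau\ge0.\tag{1.5}$$

The constant $16\pi^2$ is asymptotically optimal, whatever the value of $C$. Since $V_n\le8\tau\sigma^3n^{-1/2}+6\sigma^4n^{-1}$, (1.5) strengthens the upper bounds in (1.2). It is derived from two-sided finite-sample bounds on the second-order minimax risk over ranges of the ratio $\sigma/\nu$.

Several ingredients come from earlier work. Apart from an end correction, $V_n$ is the asymptotic variance computed by Aït-Sahalia, Mykland and Zhang (2005). The link between second-order minimaxity and positive solutions of differential equations is due to Levit (1980, 1985) and Bickel (1981). See Ghosh and Sinha (1981) for second-order admissibility, and Sudijono, Dobriban and Tchetgen Tchetgen (2026) for a recent application of the method. The role of curvature was identified by Efron (1975). Our lower bound uses the covariance inequality of Weinstein and Weiss (1988), which underlies the van Trees inequality (Gill and Levit (1995)). Other refinements of that inequality appear in Bacharach, Fritsche, Orguner and Chaumette (2019) and Young (2026).

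Higher-order theory for a fixed stationary process is developed in Taniguchi (1991). It does not apply directly here, because the increments of (1.1) form a moving average whose root approaches the unit circle as $n$ grows. Zhang, Mykland and Aït-Sahalia (2011) give Edgeworth expansions for particular volatility estimators. We know of no earlier second-order minimax result for (1.1).

Section 2 contains the estimators and the minimax bounds. Section 3 deals with computation and Section 4 with the scope of the results. The supporting lemmas are proved in Appendices A and B.

*Notation:* Throughout, $n\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line. They may depend on the order of a moment or derivative. We write $\|\cdot\|_q$ for the $L^q$ norm, and $O_{L^q}(a)$ for a variable whose $L^q$ norm is $O(a)$ for every finite $q$. Products and powers of vectors in $\mathbb R^n$ are taken coordinatewise, and $\mathbf 1=(1,\dots,1)^t$.

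## 2. Estimators and Second-Order Minimax Bounds

Let

$$\omega_i=\frac{(2i-1)\pi}{4n+2},\qquad \lambda_i=\frac1{4n\sin^2\omega_i},\qquad Z_i=\frac2{\sqrt{2n+1}}\sum_{j=1}^nY_j\sin(2j\omega_i).$$

The map $Y\mapsto Z$ is orthogonal, and the $Z_i$ are independent $\mathcal N(0,\sigma^2\lambda_i+\tau^2)$; see Cai, Munk and Schmidt-Hieber (2010, (2.1)–(2.3)). With $\theta=(\theta_1,\theta_2)=(\sigma^2,\nu^2)$, this gives

$$X_i:=Z_i^2/\lambda_i=v_i(\theta)(1+\xi_i),\qquad v_i(\theta)=\theta_1\cos^2\omega_i+\theta_2\sin^2\omega_i,$$

where the $1+\xi_i$ are i.i.d. $\chi^2_1$. Define

$$y=\sigma/\nu,\qquad w=\frac y{1+y},\qquad m=nw.$$

We call $y\in[0,1]$ the signal-to-noise ratio. The number $m\in[ny/2,ny]$ acts as the effective sample size. It is of order $n^{1/2}$ for fixed $\sigma,\tau>0$.

For $\sigma>0$ we have $\beta=\sigma^2/m$. We use the coordinates $s=(\log\theta_1,\log\theta_2)$ and measure risk by the *regret*

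$$r_n(\delta)=\frac{\operatorname{MSE}(\delta)-V_n}{\beta^2}.$$

The formulas for $y,w,m,\beta$ make sense for every $\theta\in(0,\infty)^2$. The vector field $D=(2-w)\partial_{s_1}-w\,\partial_{s_2}$ satisfies

$$D\log y=1,\qquad D\beta=\beta,\qquad \operatorname{div}D=0.\tag{2.1}$$

The second identity follows from $n\beta=\theta_1+(\theta_1\theta_2)^{1/2}$. The third holds because $w$ depends only on $s_1-s_2$.

Next we describe the score. Let $p_i=\theta_1\cos^2\omega_i/v_i(\theta)$, and let $A$ be the $n\times2$ matrix with rows $a_i^t=(p_i,1-p_i)$. The score for $s$ is $\frac12A^t\xi$. Let $\bar p$ be the mean of the $p_i$, and set

$$\mu_k=\sum_i(p_i-\bar p)^k,\qquad h=\frac{p-\bar p\mathbf 1}{\sqrt{\mu_2}},\qquad \alpha=(\alpha_1,\alpha_2)^t=\frac{(1-\bar p,\,-\bar p)^t}{\sqrt{\mu_2}}.$$

Let $H$ be the orthogonal projection onto the range of $A$, which is spanned by $\mathbf 1$ and $h$. Put

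$$d_i^2=H_{ii}=n^{-1}+h_i^2,\qquad z=(I-H)h^2,\qquad \Gamma=|z|^2,\qquad \ell=n^{-1}\mathbf 1+\alpha_1h.$$

The inverse Fisher information $\Omega=2(A^tA)^{-1}$ has entries $\Omega_{jl}=2/n+2\alpha_j\alpha_l$. Its first column $\Omega_1$ satisfies $A\Omega_1=2\ell$, and $A\alpha=h$. Finally, let

$$S=\langle h,\xi\rangle,\qquad T=\langle z,\xi\rangle,\qquad \Pi_1=\langle\ell,\xi\rangle,\qquad \Pi_2=-2\alpha_1ST.$$

The variable $\Pi_1$ is the relative error of the linear oracle estimator. The variable $\Pi_2$ will turn out to be the leading cost of estimating the oracle's weights.

We fix an absolute constant $m_0\ge8$ large enough for Lemma B.1. Unless stated otherwise, $O$-terms are uniform over all $n$ and all parameters with $m\ge m_0$.

### 2.1. The estimators and their risk

The construction has three steps. None of them splits the sample.

*Pilot.* Let $\bar X_k=k^{-1}\sum_{i\le k}X_i$. Let $\tilde k$ be the largest $k\le n$ with $\bar X_k\ge16(k/n)^2\bar X_n$, and let $\tilde k=1$ if there is no such $k$. This rule is in the spirit of Lepski (1990). Set

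$$\theta^{(0)}=\tilde\theta=\big((\tilde k/n)^2\bar X_n,\ \bar X_n\big).$$

*Scoring.* Given $\theta^{(j)}$, minimize

$$\sum_{i=1}^n\frac{(X_i-v_i(t))^2}{v_i(\theta^{(j)})^2}$$

over $t\in\mathbb R^2$. This is the iteration of Anderson (1973). Truncate the $l$th coordinate of the minimizer to $[\tilde\theta_l/4,\,2^{11}\tilde\theta_l]$ and call the result $\theta^{(j+1)}$. Put $\hat\theta=\theta^{(5)}$ and $\hat s=(\log\hat\theta_1,\log\hat\theta_2)$.

*Shrinkage.* For a bounded function $\varphi$ on $\mathbb R^2$, let

$$\delta_\varphi=\hat\theta_1+\beta(\hat\theta)\{4\varphi(\hat s)-2\}.\tag{2.2}$$

If all observations vanish, put $\delta_\varphi=0$. The estimator $\delta_0$ corresponds to $\varphi=0$.

Since $\beta(\hat\theta)\le2\hat\theta_1+\hat\theta_2/n^2$, Lemma A.1 gives, for all parameters,

$$\|\delta_\varphi\|_q\le C(1+\sup|\varphi|)(\theta_1+\theta_2/n^2).\tag{2.3}$$

**Theorem 1.** *Assume model (1.1).*

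*(i) Let $\varphi\in C^3(\mathbb R^2)$ and $\kappa:\mathbb R^2\to[1,\infty)$. Suppose that $1/\kappa$ is 1-Lipschitz and that $|\partial^\gamma\varphi|\le K\kappa^{|\gamma|+1}$ for $|\gamma|\le3$. Then, at every parameter with $m\ge\max(m_0,\sup\kappa^2)$,*

$$\big|r_n(\delta_\varphi)-16(D\varphi+\varphi^2)(s)\big|\le C_K\,\kappa(s)^4/m,$$

*where $C_K$ depends only on $K$.*

*(ii) For all $n\ge2$ and $\sigma,\tau\ge0$,*

$$|\operatorname{MSE}(\delta_0)-V_n|\le C\big(\sigma\nu^3n^{-3}+\nu^4n^{-4}\big).$$

*(iii) Along any sequence of parameters with $m\to\infty$, $V_n^{-1/2}(\delta_0-\sigma^2)$ converges in law to $\mathcal N(0,1)$.*

**Proof.** (i) Constants in this part may depend on $K$, and $\kappa$ stands for $\kappa(s)$. Put $\Delta_l=\hat\theta_l/\theta_l-1$. Write $\delta_\varphi/\theta_1-1=\Delta_1+B(\Delta)$, where $B$ is the last term of (2.2) divided by $\theta_1$.

The Lipschitz condition gives

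$$\kappa(s')\le\kappa(s)\{1+\kappa(s')|s'-s|\}\le\kappa(s)\{1+\sqrt m\,|s'-s|\}.$$

Also, $\beta$ is a sum of two monomials in $\theta$, and $\beta/\theta_1=1/m$. Hence, for $\Delta\in[-\frac12,\frac12]^2$,

$$|\partial^\gamma B(\Delta)|\le Cm^{-1}\kappa^{|\gamma|+1}(1+\sqrt m\,|\Delta|)^4,\qquad|\gamma|\le3.$$

By Lemma A.2, $\Delta$ lies in this square outside an event of probability $O(m^{-q})$, for every $q$. By (2.3), $\|\delta_\varphi/\theta_1\|_q=O(m^{1/2})$. Hölder's inequality therefore shows that this event contributes $O(m^{-3})$ to each expectation below.

Expand $B$ to order two and $B^2$ to order one, and use the moment bounds in Lemma A.2(i). This gives

$$\mathrm E\,\Delta_1B(\Delta)=\Omega_1^t\nabla B(0)+O(\kappa^4m^{-3}),\qquad \mathrm E\,B(\Delta)^2=B(0)^2+O(\kappa^4m^{-3}).$$

Here $B(0)=(4\varphi-2)/m$. By Lemma B.1(ii) and (2.1),

$$\Omega_1^t\nabla B(0)=\frac2{m\theta_1}D\{\beta(4\varphi-2)\}+O(\kappa^2m^{-3})=\frac2{m^2}(4\varphi-2+4D\varphi)+O(\kappa^2m^{-3}).$$

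Lemmas A.2(ii) and B.1(iii) give $\mathrm E\Delta_1^2=V_n/\sigma^4+4m^{-2}+O(m^{-3})$. Adding the three contributions, we obtain

$$r_n(\delta_\varphi)=4+4(4\varphi-2+4D\varphi)+(4\varphi-2)^2+O(\kappa^4/m).\tag{2.4}$$

The main terms sum to $16(D\varphi+\varphi^2)$.

(ii) For $m\ge m_0$, apply (i) with $\kappa=1$ and note that $\beta^2/m\le8\sigma\nu^3n^{-3}$. For $m<m_0$ we have $y\le2m_0/n$. Then both $V_n$ and, by (2.3), $\operatorname{MSE}(\delta_0)$ are $O(\nu^4n^{-4})$.

(iii) The proof of Lemma A.2 gives $\delta_0/\sigma^2-1=\Pi_1+O_P(m^{-1})$. The variance of $\Pi_1$ is $\Omega_{11}\sim V_n/\sigma^4$, which is of order $1/m$. By Lemma B.2, the cumulants of $m^{1/2}\Pi_1$ of order three and higher tend to zero. $\square$

### 2.2. A lower bound for the average regret

To match Theorem 1, a lower bound must account for the curvature term, which is the first summand in (2.4). We achieve this by integrating by parts along a vector field that depends on the data.

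**Theorem 2.** *Assume model (1.1). Let $\psi$ be a Lipschitz function of $s$ with compact support in $\{y\le1,\ m\ge m_0\}$. Then every estimator $\delta$ satisfies*

$$\int r_n(\delta)\,\psi^2\,ds\ \ge\ -16\int(D\psi)^2\,ds-C\int\frac{\psi^2+|\nabla\psi|^2}{m}\,ds.$$

**Proof.** We may assume that the left side is finite. Let $\mathcal L$ be the likelihood of $Z$, and put

$$g=\psi^2/\beta^2,\qquad J=2\alpha_1\alpha,\qquad F=\theta_1(\Omega_1-2TJ),\qquad \Psi=\frac{\operatorname{div}(g\mathcal LF)}{g\mathcal L}\quad\text{on }\{\psi\neq0\}.$$

Derivatives are taken in $s$ with the data held fixed. For fixed data, integration by parts gives

$$\int(\delta-\theta_1)\operatorname{div}(g\mathcal LF)\,ds=\int g\mathcal L\,\theta_1F_1\,ds.$$

Integrate this identity over the data. Fubini's theorem applies by the Cauchy–Schwarz inequality, since (2.6) below shows that $\int g\,\mathrm E\Psi^2ds<\infty$. Now use $\mathrm ET=0$, $g\theta_1^2=\psi^2m^2$ and $(\delta-\theta_1)^2\ge2(\delta-\theta_1)\Psi-\Psi^2$. We obtain

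$$\int g\operatorname{MSE}(\delta)\,ds\ge\int\psi^2m^2\big\{2\Omega_{11}-\mathrm E(\Psi/\theta_1)^2\big\}\,ds.\tag{2.5}$$

Since $A\Omega_1=2\ell$ and $AJ=2\alpha_1h$, we have $F^t\nabla\log\mathcal L=\theta_1(\Pi_1+\Pi_2)$. Thus $\Psi/\theta_1=\Pi_1+\Pi_2+b+R$, where

$$b=\frac{\operatorname{div}(g\theta_1\Omega_1)}{g\theta_1},\qquad R=-2J^t\nabla T-2T\,\frac{\operatorname{div}(g\theta_1J)}{g\theta_1}.$$

Let a dot denote differentiation with respect to $x=s_1-s_2$. We have $\nabla\xi_i=-(1+\xi_i)a_i$, $J_1-J_2=2\alpha_1\mu_2^{-1/2}$ and $\langle z,h\rangle=0$. Therefore

$$J^t\nabla T=2\alpha_1\big\langle\mu_2^{-1/2}\dot z-zh,\ \xi\big\rangle.$$

This variable is uncorrelated with $\Pi_1$. To see this, recall that $z$ is orthogonal to $\mathbf 1$, $h$ and $p$ for every $x$, and that $\dot p=p-p^2$. Hence

$$\langle\dot z,\ell\rangle=-\alpha_1\langle z,\dot h\rangle=\alpha_1\mu_2^{-1/2}\langle z,p^2\rangle=\alpha_1\mu_2^{1/2}\Gamma,\qquad\text{while}\qquad\langle zh,\ell\rangle=\alpha_1\Gamma.$$

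As $T$ is also uncorrelated with $\Pi_1$, we get $\mathrm E\,\Pi_1R=0$.

Put $N=1+|\nabla\psi|/|\psi|$. By Lemma B.1(i), $R=\langle c,\xi\rangle$ for a deterministic vector $c$ with $|c_i|\le CNm^{-3/2}d_i$. Lemma B.2 then gives $\mathrm ER^2=O(N^2m^{-3})$ and $\mathrm E\,\Pi_2R=O(Nm^{-3})$. The term $b$ is deterministic, and $\Pi_1,\Pi_2,R$ are centered. Using (B.2) and Lemma B.1(iv), we conclude that

$$\mathrm E(\Psi/\theta_1)^2=\Omega_{11}-4m^{-2}+b^2+O(N^2m^{-3}).\tag{2.6}$$

Next, $g\theta_1/m=\psi^2/\beta$. So Lemma B.1(ii) and (2.1) yield

$$b=\frac2m\,D\log\frac{\psi^2}\beta+O(Nm^{-2})=\frac2m\Big(\frac{2D\psi}\psi-1\Big)+O(Nm^{-2}).$$

Insert these formulas into (2.5), and use $m^2\Omega_{11}=V_n/\beta^2+O(m^{-1})$. Up to the error stated in the theorem, $\int r_n(\delta)\psi^2ds$ is at least

$$\int\big\{4\psi^2-4(2D\psi-\psi)^2\big\}ds=8\int D(\psi^2)\,ds-16\int(D\psi)^2ds.$$

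The first integral on the right vanishes because $\operatorname{div}D=0$. $\square$

### 2.3. The minimax regret over ranges of the signal-to-noise ratio

For $0<y_0\le y_1\le1$, let

$$R_n(y_0,y_1)=\inf_\delta\ \sup_{\sigma,\tau:\ y_0\le y\le y_1}r_n(\delta),\qquad L=\log(y_1/y_0).$$

The common scale of $\sigma$ and $\tau$ is unrestricted in this supremum. The next theorem says that $R_n$ equals $-16\pi^2/L^2$, up to a small change of the length $L$.

**Theorem 3.** *Assume model (1.1). There are absolute constants $C_0,C_1,n_0$ such that the following hold.*

*(i) For all $n$ and all $C_0/n\le y_0\le y_1\le1$, we have $R_n(y_0,y_1)<0$ and*

$$L-\frac{C_1}{ny_0}\ \le\ \frac{4\pi}{\sqrt{-R_n(y_0,y_1)}}\ \le\ L+\frac{C_1}{\sqrt{ny_0}}.$$

*(ii) For $n\ge n_0$, there is an estimator $\delta^*$ of the form (2.2) such that, for all $\sigma,\tau\ge0$,*

$$\operatorname{MSE}(\delta^*)\le V_n-\frac{16\pi^2\beta^2}{\log^2n}+\frac{C_1\tau^4}{n^2}.$$

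*(iii) For every fixed $K\ge C_1$, as $n\to\infty$,*

$$\inf_\delta\sup_{\sigma>0,\ \tau\ge0}\frac{\operatorname{MSE}(\delta)-V_n-K\tau^4n^{-2}}{\beta^2}=-\frac{16\pi^2}{\log^2n}+O\Big(\frac1{\log^3n}\Big).$$

*The lower bound holds for every fixed $K\ge0$.*

**Proof.** (i) Put $M=ny_0$ and $u=\log(y/y_0)$. Then $Du=1$, and $m\ge Me^u/2$ for $0\le u\le L$.

*Upper bound for $R_n$.* Let $A_0\ge5$ be a constant to be chosen below, and take $C_0=\max(A_0^2,2m_0)$. Set

$$\varrho=A_0M^{-1/2}\le1,\qquad k=\frac\pi{L+2\varrho},\qquad\eta=\tfrac12\sin(k\varrho),\qquad\varsigma(u)=\sin\{k(u+\varrho)\}.$$

Since $k\varrho\le\pi/2$, we have $k\varrho/\pi\le\eta\le1/2$. Also, $\varsigma\ge2\eta$ on $[0,L]$.

Fix a smooth positive function $\chi$ on $\mathbb R$ with $\chi(t)=(t^2-1)^{1/2}$ for $|t|\ge2$. As functions of $u\in\mathbb R$, define

$$f=\chi(\varsigma/\eta),\qquad\varphi=f'/f,\qquad\kappa_0=\frac k{\eta+|\varsigma|},\qquad\kappa=\max(1,\kappa_0).$$

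We have $|(\log\chi)^{(j)}(t)|\le C(1+|t|)^{-j}$ for $j\ge1$, and $\eta+|\varsigma|\le3/2$. The chain rule therefore gives $|\varphi^{(j)}|\le C\kappa_0^{j+1}$ for $j\le3$, with $C$ independent of $A_0$. The function $1/\kappa$ is 1-Lipschitz, and $\kappa\le\pi/\varrho\le(M/2)^{1/2}$. Thus Theorem 1(i) applies whenever $0\le u\le L$.

On that interval, $f$ is proportional to $(\varsigma^2-\eta^2)^{1/2}$, a solution of the equation of Pinney (1950). Differentiating twice gives

$$D\varphi+\varphi^2=\frac{f''}f=-k^2-\frac{k^2\eta^2(1-\eta^2)}{(\varsigma^2-\eta^2)^2}\le-k^2-\frac{3\varrho^2}{4\pi^2}\kappa_0^4.$$

The last term will absorb the remainder in Theorem 1. Indeed, $1/\kappa_0\le\frac32(u+\varrho)$, so $\kappa\le2(1+u)\kappa_0$. Hence

$$\kappa^4/m\le32(1+u)^4e^{-u}\kappa_0^4/M\le C\kappa_0^4/M.$$

It follows that

$$r_n(\delta_\varphi)\le-16k^2-\Big(\frac{12A_0^2}{\pi^2}-C\Big)\frac{\kappa_0^4}M,$$

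with $C$ independent of $A_0$. Choose $A_0$ so that the bracket is positive. Then

$$r_n(\delta_\varphi)\le-\frac{16\pi^2}{(L+2\varrho)^2}\qquad\text{for }y_0\le y\le y_1.\tag{2.7}$$

This proves $R_n<0$ and the right-hand inequality.

*Lower bound for $R_n$.* We may assume $L>0$. Let

$$t=\log(\beta/y)=s_2+\log(1+y)-\log n.$$

By (2.1), $Dt=0$. The map $s\mapsto(u,t)$ is a bijection of $\mathbb R^2$ with bounded derivatives and constant Jacobian $1/2$. Apply Theorem 2 with

$$\psi=\sin(\pi u/L)\,1_{[0,L]}(u)\,\psi_2(t),$$

where $\psi_2\neq0$ is a fixed smooth function of compact support. The error integral is bounded by

$$\frac C{ML^2}\int_0^Le^{-u}(1+u^2)\,du\le\frac{C\min(L,1)}{ML^2}.$$

Dividing by $\int\psi^2ds$, which is a fixed multiple of $L$, gives

$$R_n(y_0,y_1)\ge-\frac{16\pi^2}{L^2}\Big(1+\frac C{M(1+L)}\Big).\tag{2.8}$$

The left-hand inequality follows from $(1+a)^{-1/2}\ge1-a/2$ for $a\ge0$.

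(ii) Take $n_0\ge C_0^2$. Let $\delta^*$ be the estimator above for $y_0=C_0/n$ and $y_1=1$. Since $\log C_0\ge2$, we have $L+2\varrho\le\log n$. So (2.7) proves the claim for $y\ge y_0$.

Now let $y<y_0$, and note that $y_0\le1/2$. The function $\varphi$ is bounded by an absolute constant, and $\theta_2=4n\tau^2/(1-y^2)\le6n\tau^2$. By (2.3), $\operatorname{MSE}(\delta^*)\le C\theta_2^2n^{-4}\le C\tau^4n^{-2}$. Also, $\beta^2\le(2C_0\theta_2n^{-2})^2\le C\tau^4n^{-2}$. The claim follows because $V_n\ge0$.

(iii) The upper bound is (ii). For the lower bound, note that $\tau^2/(n\beta)\le1/(4ny)\le1/m$. Hence Theorem 2 remains true for $r_n(\delta)-K\tau^4n^{-2}\beta^{-2}$, with $C+K$ in place of $C$. Now repeat the proof of (2.8) with $y_0=C_0/n$ and $y_1=1$. $\square$

The order $(ny_0)^{-1/2}$ in (i) cannot be reduced uniformly. For $y_0=y_1$ we have $L=0$ and $r_n\ge-V_n/\beta^2\ge-5ny_0$, so the middle expression is at least $c(ny_0)^{-1/2}$.

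### 2.4. Fixed values of $\sigma$ and $\tau$

We return to the setting of (1.2). In this subsection, constants may depend on the compact sets and smooth functions involved. Put

$$\rho_n(\delta)=n\{\operatorname{MSE}(\delta)-8\tau\sigma^3n^{-1/2}\}.$$

Uniformly on compact subsets of $(0,\infty)^2$, we have $m\asymp n^{1/2}$, $w=O(n^{-1/2})$ and

$$V_n=\frac{8\tau\sigma^3}{n^{1/2}}+\frac{2\sigma^4}n+O(n^{-3/2}),\qquad\beta^2=\frac{4\sigma^2\tau^2}n+O(n^{-3/2}).\tag{2.9}$$

Thus (1.3) follows from Theorem 1. In the next statement, $\varphi_0$, $\psi_0$ and $U$ are functions of $(\log\sigma,\log\tau)$.

**Corollary 1.** *(i) For every $\varphi_0\in C_c^\infty(\mathbb R^2)$, there are estimators $\delta_n$ of the form (2.2) such that, locally uniformly,*

$$\rho_n(\delta_n)=2\sigma^4+64\sigma^2\tau^2(\partial_1\varphi_0+\varphi_0^2)+O(n^{-1/2}).$$

*(ii) Let $U$ be continuous on an open set $\mathcal O\subset\mathbb R^2$. Suppose that, along a subsequence, some estimators satisfy $\rho_n(\delta_n)\le2\sigma^4+64\sigma^2\tau^2U+o(1)$ locally uniformly on $\mathcal O$. Then*

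$$\int\{U\psi_0^2+(\partial_1\psi_0)^2\}\ge0\qquad\text{for all }\psi_0\in C_c^\infty(\mathcal O).$$

**Proof.** Let $\iota_n(s)=(s_1/2,\,(s_2-\log4n)/2)$. Locally uniformly, $\iota_n(s)=(\log\sigma,\log\tau)+O(n^{-1})$. In these coordinates, $D=\partial_1-\frac w2(\partial_1+\partial_2)$. For (i), apply Theorem 1(i) with $\varphi=\varphi_0\circ\iota_n$ and $\kappa=1$. For (ii), apply Theorem 2 with $\psi=\psi_0\circ\iota_n$ and let $n\to\infty$. In both cases, (2.9) converts $r_n$ into $\rho_n$. $\square$

**Theorem 4.** *Assume model (1.1). Let $\Theta=[\sigma_0,\sigma_1]\times[\tau_0,\tau_1]$, where $0<\sigma_0<\sigma_1<\infty$ and $0<\tau_0<\tau_1<\infty$.*

*(i) As $n\to\infty$,*

$$\inf_\delta\sup_\Theta\frac{n^{1/2}\operatorname{MSE}(\delta)}{8\tau\sigma^3}=1+\frac\Lambda{n^{1/2}}+o(n^{-1/2}),$$

*where*

$$\Lambda=\sup_f\frac{\int\{e^{2t}f(t)^2/(4\tau_0)-8\tau_0f'(t)^2\}\,dt}{\int e^tf(t)^2\,dt}$$

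*and the supremum runs over nonzero $f\in C_c^\infty(\log\sigma_0,\log\sigma_1)$.*

*(ii) With a different normalization, the constant has a closed form:*

$$\lim_{n\to\infty}\inf_\delta\sup_\Theta\frac{\rho_n(\delta)-2\sigma^4}{\sigma^2\tau^2}=-\frac{64\pi^2}{\log^2(\sigma_1/\sigma_0)}.$$

*(iii) Suppose that some estimators satisfy $\rho_n(\delta_n)\le2\sigma^4-G(\sigma,\tau)+o(1)$ locally uniformly on $(0,\infty)^2$, where $G\ge0$ is continuous. Then $G\equiv0$.*

*(iv) At every interior point of $\Theta$, the maximum likelihood estimator $\delta_{\rm ML}$ over $\Theta$ satisfies*

$$\rho_n(\delta_{\rm ML})=2\sigma^4+16\sigma^2\tau^2+O(n^{-1/2}).$$

**Proof.** (i) We must show that $\inf_\delta\sup_\Theta\rho_n(\delta)/(8\tau\sigma^3)\to\Lambda$.

Suppose that, along a subsequence, some estimators make the supremum at most $a\in\mathbb R$. Corollary 1(ii) then applies on the interior of $\Theta$, with

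$$U=\frac{a\sigma}{8\tau}-\frac{\sigma^2}{32\tau^2}.$$

Take $\psi_0=f(\log\sigma)f_2(\log\tau)$, and let $f_2^2$ approach the unit mass at $\log\tau_0$. This gives $a\ge\Lambda$.

For the converse, let $\Lambda'$ be the value of the same variational problem on an interval enlarged slightly at both ends. It is the principal Dirichlet eigenvalue of

$$8\tau_0f''+\frac{e^{2t}}{4\tau_0}f=\Lambda'e^tf,$$

and its eigenfunction $f$ is smooth and positive on $[\log\sigma_0,\log\sigma_1]$. Put $f_0=f'/f$. Choose $\varphi_0\in C_c^\infty(\mathbb R^2)$ equal to $(\tau_0/\tau)f_0(\log\sigma)$ near $\Theta$. By Corollary 1(i), $\rho_n(\delta_n)/(8\tau\sigma^3)$ converges uniformly on $\Theta$ to

$$\frac\sigma{4\tau}+\frac{8\tau_0}\sigma\Big(f_0'+\frac{\tau_0}\tau f_0^2\Big)\le\frac\sigma{4\tau_0}+\frac{8\tau_0}\sigma\,\frac{f''}f=\Lambda'.$$

Finally, $\Lambda'\to\Lambda$ as the enlargement shrinks to zero, since the eigenvalue is continuous in the endpoints.

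(ii) Argue as in (i). The lower bound uses Corollary 1(ii) with constant $U$, together with $\inf_f\int f'^2/\int f^2=\pi^2/\log^2(\sigma_1/\sigma_0)$. For the upper bound, take $\varphi_0=f'/f$ near $\Theta$, where $f$ is the first Dirichlet sine function of a slightly larger interval.

(iii) Apply Corollary 1(ii) with $U=-G/(64\sigma^2\tau^2)$ and $\psi_0(t_1,t_2)=f(t_1/a)f_2(t_2)$, where $f=1$ near zero. As $a\to\infty$, $\int(\partial_1\psi_0)^2=O(1/a)$. If $G\not\equiv0$, a suitable $f_2$ keeps $\int U\psi_0^2$ below a negative constant. This is a contradiction.

(iv) Lemmas A.3 and B.1(iii) give $\operatorname{MSE}(\delta_{\rm ML})=V_n+4\beta^2+O(n^{-3/2})$. Now use (2.9). $\square$

## 3. Computation

The sine transform takes $O(n\log n)$ operations. The pilot needs one pass through the partial sums of the $X_i$. Each of the five scoring steps solves a $2\times2$ linear system whose entries are sums of $n$ terms. The total cost is therefore $O(n\log n)$, as for the estimator of Cai, Munk and Schmidt-Hieber (2010), and no numerical optimization is needed.

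With $\hat\theta=(\hat\sigma^2,\hat\nu^2)$, the basic estimator is

$$\delta_0=\hat\sigma^2-\frac{2\hat\sigma(\hat\sigma+\hat\nu)}n.$$

For fixed $\sigma,\tau>0$, the correction is close to $4\sigma\tau n^{-1/2}$. The estimator $\delta_0$ uses no prior bounds on the parameters and has no unspecified constants. The estimator $\delta^*$ also involves the absolute constants $A_0$ and $C_0$, which we have not evaluated numerically.

## 4. Discussion: The Cramér–Rao Bound and the Scope of the Results

Formula (2.4) explains why the answers are so simple. Estimating the oracle's weights costs $4\beta^2$, and shrinking by $2\beta$ recovers exactly this amount. The cancellation holds at every signal-to-noise ratio with $m$ large. What remains is the Riccati expression $16(D\varphi+\varphi^2)$, with no potential term. Its minimax value is governed by the Dirichlet Laplacian in $\log y$. Over the whole parameter space, the informative range of $y$ extends from order $1/n$ to $1$, which accounts for the $\log^2n$ in (1.5).

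Replacing $V_n$ by the exact Cramér–Rao bound $\sigma^4\Omega_{11}$ changes the regret by $O(1/m)$, by Lemma B.1(iii). Hence Theorems 1(i), 2 and 3(i) hold for that benchmark too, with other constants. In particular, one biased estimator has risk strictly below the Cramér–Rao bound at every parameter for which $ny$ exceeds an absolute constant. We do not know whether this can be extended to all $y\ge0$. With the benchmark $V_n$, some additional term such as $\tau^4/n^2$ is needed in (1.5), because $V_n=0$ at $\sigma=0$.

All results assume Gaussian noise, constant $\sigma$ and equidistant sampling. The second-order constants depend on the third moment of the $\chi^2_1$ law and on the exact spectrum, and we make no claim for other models.

## Appendix A. Lemmas for the Risk of $\hat\theta$

**Lemma A.1.** *For all parameters and all $j\le5$,*

$$\|\theta^{(j)}_1\|_q\le C(\theta_1+\theta_2/n^2),\qquad\|\theta^{(j)}_2\|_q\le C\theta_2.$$

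*If $m\ge8$, then with probability at least $1-Ce^{-cm}$ we have $2^{-10}\le\tilde\theta_l/\theta_l\le2$ for $l=1,2$.*

**Proof.** We may assume $\theta_2>0$. We have $\theta_2\sin^2\omega_i\le v_i\le\theta_2$, and $\sum_i\sin^2\omega_i=n/2-1/4\ge3n/8$. By Bernstein's inequality, the event

$$\mathcal G=\{\theta_2/4\le\bar X_n\le2\theta_2\}$$

has probability at least $1-Ce^{-cn}$.

Let $ny\le k\le n$. Since $\omega_k\le\pi k/(2n)$, we have $v_i\le3.5\,\theta_2(k/n)^2$ for $i\le k$. On $\mathcal G$, the inequality $\bar X_k\ge16(k/n)^2\bar X_n$ therefore forces $k^{-1}\sum_{i\le k}(1+\xi_i)\ge8/7$. This has probability at most $e^{-ck}$. Summing over larger indices gives

$$\mathrm P(\tilde k\ge k)\le Ce^{-ck}\qquad\text{for }k\ge ny.$$

Hence $\|\tilde k\|_q\le C(1+ny)$. Also $\|\bar X_n\|_q\le C\theta_2$. The moment bounds now follow from Hölder's inequality and the truncation.

Suppose $m\ge8$, and put $k_0=\lfloor ny/8\rfloor\ge ny/16$. On $\mathcal G$, the threshold at $k_0$ is at most $\theta_1/2$. Since $v_i\ge\theta_1$, we have $\bar X_{k_0}\ge\theta_1/2$ with probability at least $1-e^{-ck_0}$. Thus, with the stated probability, $\mathcal G$ holds and $ny/16\le\tilde k\le ny$. This implies the bounds on $\tilde\theta_l/\theta_l$. $\square$

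The next lemma uses the terminology introduced before Lemma B.2.

**Lemma A.2.** *Let $m\ge m_0$ and $\Delta_l=\hat\theta_l/\theta_l-1$. Then $\mathrm P(|\Delta|>1/2)=O(m^{-q})$ for every $q$. Moreover:*

*(i) $\Delta=O_{L^q}(m^{-1/2})$, and each of $\mathrm E\Delta_l$, $\mathrm E\Delta_j\Delta_l-\Omega_{jl}$ and $\mathrm E\Delta_j\Delta_k\Delta_l$ is $O(m^{-2})$.*

*(ii) $\mathrm E\Delta_1^2=\Omega_{11}+4m^{-2}+O(m^{-3})$.*

**Proof.** In terms of relative errors, an untruncated scoring step is the map

$$\Phi(\Delta)=G(\Delta)^{-1}\sum_i\frac{a_i\xi_i}{(1+a_i^t\Delta)^2},\qquad G(\Delta)=\sum_i\frac{a_ia_i^t}{(1+a_i^t\Delta)^2}.$$

Let $Q=[2^{-12}-1,\,2^{12}-1]^2$, $G=G(0)$ and $b_i=G^{-1/2}a_i$. Then $|b_i|=d_i$, $\sum_ib_ib_i^t=I$, and

$$G^{1/2}\Phi(\Delta)=\Big(\sum_i\frac{b_ib_i^t}{(1+a_i^t\Delta)^2}\Big)^{-1}\sum_i\frac{b_i\xi_i}{(1+a_i^t\Delta)^2}.$$

Each $a_i$ is a probability vector, so $1+a_i^t\Delta\in[2^{-12},2^{12}]$ on $Q$. Hence the matrix being inverted is uniformly positive definite and has bounded derivatives. Every coordinate of every derivative of $G^{1/2}\Phi$ is thus a standard form, uniformly on $Q$.

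By Lemma B.1(i), $G^{-1}=\Omega/2=O(m^{-1})$. Lemma B.2 and Sobolev's inequality on $Q$ now give

$$\sup_Q|G^{1/2}\partial^\gamma\Phi|=O_{L^q}(1),\qquad\sup_Q|\partial^\gamma\Phi|=O_{L^q}(m^{-1/2}).\tag{A.1}$$

Let $\mathcal E$ be the event that the pilot bounds of Lemma A.1 hold and $\sup_Q|\Phi|\le1/2$. Then $\mathrm P(\mathcal E^c)=O(m^{-q})$ for every $q$. On $\mathcal E$, the truncation intervals contain $[\theta_l/2,2\theta_l]$. So the relative errors $\Delta^{(j)}$ of the iterates lie in $Q$ and satisfy $\Delta^{(j+1)}=\Phi(\Delta^{(j)})$. In particular, $|\Delta|\le1/2$ on $\mathcal E$. By Lemma A.1, the $\Delta^{(j)}$ have bounded moments. Their restrictions to $\mathcal E^c$ are therefore smaller in $L^q$ than any power of $1/m$.

Solve $\Delta=\Phi(\Delta)$ as a formal power series in $\xi$, and let $\Delta_{[r]}$ be its homogeneous part of degree $r$. The Taylor coefficients of $\Phi$ at zero are terms of degree one, so the coordinates of $\Delta_{[r]}$ are terms of degree $r$. We claim that

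$$\Delta^{(j)}=\Delta_{[1]}+\dots+\Delta_{[j-1]}+O_{L^q}(m^{-j/2}),\qquad j=1,\dots,5.\tag{A.2}$$

For $j=1$ this follows from (A.1). Given (A.2) for $j$, expand $\Phi(\Delta^{(j)})$ at zero to order $j-1$. By (A.1), the Taylor remainder is $O_{L^q}(m^{-(j+1)/2})$. Substituting (A.2) into the Taylor polynomial causes an error of the same order. The resulting terms of degree at most $j$ are $\Delta_{[1]},\dots,\Delta_{[j]}$. This proves the claim.

To compute the first three terms, put $f_r=A\Delta_{[r]}$, $f=\sum_rf_r$ and $\zeta=(I-H)\xi$. The fixed-point equation is equivalent to $H\{(\xi-f)(\mathbf 1+f)^{-2}\}=0$. Comparing degrees gives

$$f_1=H\xi,\qquad f_2=-2H(\zeta f_1),\qquad f_3=H(2f_1f_2-2\zeta f_2+3\zeta f_1^2).$$

For a vector $x$ in the range of $H$, we have $(I-H)(xf_1)=\langle x,h\rangle Sz$. Hence $f_2=-2STh$ and $\Delta_{[2]}=-2ST\alpha$, which has mean zero. Also, $\Delta_{[1]}$ is centered with covariance $\Omega$. Part (i) now follows from (A.2) with $j=5$ and Lemma B.2.

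The first coordinate of $\Delta_{[r]}$ is $\langle\ell,f_r\rangle$. For $r=1,2$ it equals $\Pi_r$. For $r=3$ it is

$$\Pi_3=4\alpha_1ST^2-4ST\langle\ell h,f_1\rangle+3\langle\ell f_1^2,\zeta\rangle.$$

Expand $f_1$ in the orthonormal basis $n^{-1/2}\mathbf 1,\,h$, and note that $|\ell_i|\le Cm^{-1/2}d_i$. The last two terms of $\Pi_3$ become $m^{-3/2}$ times sums of products of one standard form in $\zeta$ and two in $H\xi$. Since $\zeta$ is uncorrelated with $H\xi$, all pairings of these forms with $\Pi_1$ vanish. Lemma B.2 therefore gives

$$\mathrm E\,\Pi_1\Pi_3=4\alpha_1\,\mathrm E(\Pi_1S)\,\mathrm E(T^2)+O(m^{-3})=16\alpha_1^2\Gamma+O(m^{-3}).$$

In $\Delta_1^2$, the terms of degree five or more and the remainder have expectation $O(m^{-3})$. Together with (B.2), this yields

$$\mathrm E\Delta_1^2=\Omega_{11}+2\mathrm E\,\Pi_1\Pi_2+\mathrm E\,\Pi_2^2+2\mathrm E\,\Pi_1\Pi_3+O(m^{-3})=\Omega_{11}+16\alpha_1^2\Gamma+O(m^{-3}).$$

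Lemma B.1(iv) completes the proof. $\square$

**Lemma A.3.** *Fix an interior point of $\Theta$. Then Lemma A.2(ii) also holds for the relative error of any measurable maximizer of the likelihood over $\Theta$. The constants may depend on the point and on $\Theta$.*

**Proof.** In the coordinates $\Delta$, the set $\Theta$ is convex. For large $n$ it contains a fixed neighborhood of zero, and it lies in a fixed compact box in $(-1,\infty)^2$. The bounds (A.1) hold on this box by the same proof.

The gradient of the log-likelihood is $\frac12G(\Delta)\{\Phi(\Delta)-\Delta\}$. At a maximizer, the derivative in the direction $-\Delta$ is nonpositive. Hence

$$\Delta^tG(\Delta)\Delta\le\Delta^tG(\Delta)\Phi(\Delta).$$

The matrices $G(\Delta)$ and $G$ are comparable, so $|G^{1/2}\Delta|\le C\sup|G^{1/2}\Phi|$. Therefore $\Delta=O_{L^q}(m^{-1/2})$.

Outside an event of probability $O(m^{-q})$, for every $q$, the maximizer is thus interior and satisfies $\Delta=\Phi(\Delta)$. The induction for (A.2) now applies with $\Delta^{(j)}=\Delta$ for all $j$. The rest of the proof of Lemma A.2 is unchanged. $\square$

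## Appendix B. Spectral Sums and Moments

A dot denotes differentiation in $x=s_1-s_2=2\log y$. We write $O_1(a)$ for a function that is $O(a)$ together with its derivative in $x$.

**Lemma B.1.** *There is an absolute constant $m_0$ such that, for $y\le1$ and $m\ge m_0$:*

*(i) $\mu_2\asymp m$, $\ d_i=O(m^{-1/2})$, $\ \alpha=O_1(m^{-1/2})$ and $z_i=O_1(m^{-1/2}d_i)$.*

*(ii) $\Omega_1=\frac2m(2-w,\,-w)^t+O_1(m^{-2})$.*

*(iii) $\Omega_{11}=V_n/\sigma^4+O(m^{-3})$.*

*(iv) $16\alpha_1^2\Gamma=4m^{-2}+O(m^{-3})$.*

**Proof.** We start from the identity

$$\prod_{i=1}^n(1+y^2\cot^2\omega_i)=\frac{(1+y)^{2n+1}+(1-y)^{2n+1}}2.$$

Both sides are polynomials of degree $2n$ in $y$, equal one at zero, and vanish at the points $\pm\sqrt{-1}\tan\omega_i$.

Put $P_k=\sum_ip_i^k$ and $n'=n+\frac12$. Since $p_i=y^2\cot^2\omega_i/(1+y^2\cot^2\omega_i)$, logarithmic differentiation gives

$$P_1=n'w+\frac d{dx}\log\{1+(1-2w)^{2n+1}\}.$$

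We have $\dot w=w(1-w)/2$ and $w\le1/2$. So the last term and its first three derivatives are bounded by $C(1+m)^4(1-2w)^{2n-3}=O(e^{-m})$.

From $\dot p=p-p^2$ we get $P_{k+1}=P_k-\dot P_k/k$. Hence, up to errors $O(e^{-m})$, which are $O_1(e^{-m})$ for $P_1$ and $P_2$,

$$\begin{aligned}P_1&=n'w,&P_2&=\tfrac12n'w(1+w),\\P_3&=\tfrac18n'w(3+3w+2w^2),&P_4&=\tfrac1{16}n'w(5+5w+4w^2+2w^3).\end{aligned}\tag{B.1}$$

In particular,

$$\bar p=w\{1+O_1(m^{-1})\},\qquad\mu_2=\tfrac12m(1-w)\{1+O_1(m^{-1})\}.$$

This proves the statements on $\mu_2$, $d_i$ and $\alpha$ in (i). It also shows that

$$\alpha_1^2=2(1-w)/m+O_1(m^{-2}),\qquad\alpha_1\alpha_2=-2w/m+O_1(m^{-2}).$$

Since $1/n=w/m$, part (ii) follows.

To bound $z$, note that $|\dot p_i|\le p_i\le\bar p+\mu_2^{1/2}|h_i|$ and $\bar p\,\mu_2^{-1/2}=O(n^{-1/2})$. Together with $\dot\mu_2=O(m)$, this gives $h_i=O_1(d_i)$. As $\sum_id_i^2=2$, we obtain $\langle h^2,h\rangle=O_1(m^{-1/2})$. The formula

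$$z_i=h_i^2-n^{-1}-\langle h^2,h\rangle h_i$$

then completes (i).

For (iii), (B.1) gives, up to errors $O(e^{-m})$,

$$1-\bar p=1-w-\frac w{2n},\qquad\mu_2=\frac{n'w}2\Big(1-w-\frac wn\Big).$$

The square of the first expression equals $(1-w)(1-w-w/n)+w^2/(4n^2)$. Hence

$$\alpha_1^2=\frac{2(1-w)}{n'w}+O(m^{-3}).$$

Now use $(1-w)/w=\nu/\sigma$ and $\Omega_{11}=2/n+2\alpha_1^2$.

For (iv), put $t=w(1-w)$. Passing from (B.1) to central sums gives

$$\mu_2=\tfrac12nt+O(1),\qquad\mu_3=\tfrac38nt(1-2w)+O(1),\qquad\mu_4=\tfrac1{16}nt(5-14t)+O(1).$$

Since $(1-2w)^2=1-4t$ and $nt\asymp m$,

$$\Gamma=\frac{\mu_4}{\mu_2^2}-\frac1n-\frac{\mu_3^2}{\mu_2^3}=\frac{2(5-14t)-8t-9(1-4t)}{8nt}+O(m^{-2})=\frac1{8m(1-w)}+O(m^{-2}).$$

Multiplying by $16\alpha_1^2=32(1-w)/m+O(m^{-2})$ proves (iv). $\square$

A *standard form* is a variable $\langle c,\xi\rangle$, where $c$ is deterministic and $|c_i|\le Cd_i$. Because $|(Hc)_i|\le d_i|c|$, replacing $c$ by $Hc$ or $(I-H)c$ gives another standard form. A *term of degree $r$* is $m^{-r/2}$ times a sum of a bounded number of products of $r$ standard forms.

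**Lemma B.2.** *Let $m\ge m_0$. A joint cumulant of $k\ge2$ standard forms is $O(m^{-(k-2)/2})$. A term of degree $r$ is $O_{L^q}(m^{-r/2})$, and its expectation is $O(m^{-(r+1)/2})$ if $r$ is odd. The expected product of four standard forms equals the sum over the three pairings of the products of covariances, plus $O(m^{-1})$. Moreover, $\mathrm E\,\Pi_2=0$ and*

$$\mathrm E\,\Pi_1^2=\Omega_{11},\qquad\mathrm E\,\Pi_1\Pi_2=-16\alpha_1^2\Gamma,\qquad\mathrm E\,\Pi_2^2=16\alpha_1^2\Gamma+O(m^{-3}).\tag{B.2}$$

**Proof.** The joint cumulant of $\langle c^1,\xi\rangle,\dots,\langle c^k,\xi\rangle$ is

$$2^{k-1}(k-1)!\sum_ic_i^1\cdots c_i^k.$$

The first bound follows from $\sum_id_i^2=2$ and $\max_id_i=O(m^{-1/2})$.

The next assertions follow from the formula expressing moments through cumulants. Blocks of size one contribute nothing. Any other partition of an odd number of factors contains a block of size at least three.

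Finally, $S$ and $m^{1/2}T$ are standard forms with $\mathrm ES^2=2$, $\mathrm ET^2=2\Gamma$ and $\mathrm EST=0$. Also,

$$\mathrm E\,\Pi_1ST=8\langle\ell h,z\rangle=8\alpha_1\Gamma.$$

These identities give $\mathrm E\,\Pi_2=0$ and (B.2). $\square$
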